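# On the Boolean Power of Shallow Neural Networks with Unbounded Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which Boolean functions are computed by neural networks of polynomial size and constant depth. Two theorems from the 1990s place such networks in the circuit class $\mathsf{TC}^0$. One covers sigmoid networks with bounded weights and an output margin. The other covers piecewise polynomial activations with arbitrary real weights. They leave open the case of sigmoid networks with arbitrary weights, and a similar gap remains for softmax transformers with exact arithmetic.

We show that the $\mathsf{TC}^0$ bound fails in both cases, unless comparator circuits, which are conjectured to be inherently sequential, can be simulated in depth $n^{\varepsilon}$ for every $\varepsilon>0$. The main step is unconditional. For every smooth non-polynomial activation, a comparator circuit on $w$ wires is computed by a network with $\Delta$ hidden layers and $2^{O(w^{1/\Delta}\log w)}$ neurons, and also by a network of logarithmic depth and polynomial size. Under the assumption above we obtain a dichotomy: a piecewise smooth activation keeps constant-depth networks inside $\mathsf{TC}^0$ if and only if it is piecewise polynomial. When no margin is required, the separation holds for sigmoid networks with weights of polylogarithmic bit length, and for a single softmax transformer whose position embeddings have polylogarithmic bit length.

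## 1 Introduction

Circuit complexity is a main source of limits on what neural networks can express. A network with few layers is a parallel algorithm, so it is not expected to solve problems that require many sequential steps. To make this precise, one replaces the real numbers in the network by short binary strings and obtains a shallow Boolean circuit.

This replacement has been justified in two settings. Maass, Schnitger, and Sontag (1991) showed that sigmoid networks of constant depth and polynomial size compute exactly $\mathsf{TC}^0$, provided that the weights are polynomially bounded and the output has an inverse polynomial margin. Maass (1997) removed both conditions for piecewise polynomial activations. Neither theorem applies to a sigmoid, tanh, or GELU network with unrestricted weights. Likewise, the $\mathsf{TC}^0$ bounds for softmax transformers concern rounded or approximate computation (Merrill and Sabharwal 2023; Chiang 2025).

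Doron-Arad (2025) showed that *depth creates precision*. A deep network can run a straight-line program, whose repeated multiplications produce numbers with exponentially many digits, and the sign of such a number appears hard to determine. We use this idea in the opposite direction and show that *precision can replace depth*. We address three questions. (i) Do constant-depth sigmoid networks with arbitrary weights stay inside $\mathsf{TC}^0$? (ii) To which activations does the theorem of Maass extend? (iii) Does exact arithmetic matter when all parameters are short, in particular for transformers?

### 1.1 Boolean Computation by Neural Networks

**The Model:** Fix an activation $\sigma:\mathbb R\to\mathbb R$. A *$\sigma$-network* $\mathcal N$ is a directed acyclic graph of neurons. Each neuron applies $\sigma$ to a real affine function of the inputs and of earlier neurons. The output $\mathcal N(x)$ is one more affine function. The *size* is the number of neurons, and the *depth* is the largest number of neurons on a path. All arithmetic is exact. The *sigmoid* is $1/(1+e^{-z})$.

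**Objective:** The network *computes* $f:\{0,1\}^n\to\{0,1\}$ if $\mathcal N(x)>0$ when $f(x)=1$ and $\mathcal N(x)<0$ when $f(x)=0$. With unrestricted weights, we can rescale the output to obtain the margin $|\mathcal N(x)|\ge1$. Let $\mathsf{NN}^0(\sigma)$ be the class of function families computed by $\sigma$-networks of polynomial size and constant depth. Define $\mathsf{NN}^1(\sigma)$ in the same way with depth $O(\log n)$.

**Comparator Circuits:** A *comparator circuit* has $w$ wires, each initialized with a constant, an input bit, or a negated input bit. It applies a sequence of gates. A gate $(i,j)$, with $i\ne j$, replaces the bits $(y_i,y_j)$ on two wires by $(y_i\wedge y_j,\ y_i\vee y_j)$. The result is the final bit on a designated wire. The class $\mathsf{CC}$ consists of the families computed with polynomially many wires and gates.

**Motivation:** Complete problems for $\mathsf{CC}$ include stable marriage and greedy maximal matching (Mayr and Subramanian 1992; Cook, Filmus, and Lê 2014). They are standard examples of problems believed to have no fast parallel algorithm. Our assumption, Conjecture 2.1, is that some problem in $\mathsf{CC}$ requires Boolean circuits of polynomial depth.

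### 1.2 Our Results

#### Networks with Arbitrary Weights

Our main result flattens every comparator circuit, however many gates it has.

**Theorem 1.1.** *Let $f$ be computed by a comparator circuit with $w\ge2$ wires.*

1. *Suppose that $\sigma$ is $C^\infty$ and not a polynomial on some open interval. For every fixed $\Delta\ge1$, $f$ is computed by a $\sigma$-network of depth $\Delta$ and size $2^{O(w^{1/\Delta}\log w)}$.*
2. *Suppose that $\sigma$ is $C^2$ and not affine on some open interval. Then $f$ is computed by a $\sigma$-network of depth $O(\log w)$ and size $\mathrm{poly}(w)$. Hence $\mathsf{CC}\subseteq\mathsf{NN}^1(\sigma)$.*

By the second part, sigmoid networks of logarithmic depth are not contained in $\mathsf{NC}$ unless $\mathsf{CC}\subseteq\mathsf{NC}$. The first part gives a conditional answer to questions (i) and (ii). Call $\sigma$ *piecewise smooth* if it is $C^\infty$ outside a finite set of points.

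**Theorem 1.2.** *Assume Conjecture 2.1, and let $\sigma$ be piecewise smooth. Then $\mathsf{NN}^0(\sigma)\subseteq\mathsf{TC}^0$ if and only if $\sigma$ is piecewise polynomial. If $\sigma$ is not piecewise polynomial, then $\mathsf{NN}^0(\sigma)\not\subseteq\mathsf{NC}^k$ for every $k$.*

The "if" direction is the theorem of Maass. The other direction applies to sigmoid, tanh, GELU, SiLU, softplus, and ELU. Under the conjecture, replacing any of these by ReLU at constant depth can increase the size superpolynomially, even when the ReLU network has arbitrary real weights.

#### Networks with Short Weights

The networks above use very long weights. Turning to question (iii), we show that the sigmoid can generate the long numbers itself. For a family $f=(f_n)$ and an integer $q\ge1$, define the *padded family*

$$f^{[q]}_N(x_1,\dots,x_N)=f_n(x_1,\dots,x_n),\qquad n=\lfloor(\log_2N)^q\rfloor .$$

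Statements about $f^{[q]}$ refer to all sufficiently large $N$. Under Conjecture 2.1, for every $k$ there are $f\in\mathsf{CC}$ and $q$ such that $f^{[q]}\notin\mathsf{NC}^k$ (Lemma 2.2).

**Theorem 1.3.** *For every $f\in\mathsf{CC}$ and $q\ge 1$, the family $f^{[q]}$ is computed by sigmoid networks of constant depth and size $N^{o(1)}$. The first layer has integer weights and biases of $\mathrm{polylog}(N)$ bits. All other weights are in $\{0,1,-1\}$, and all other biases are zero.*

Thus, under the conjecture, neither condition of Maass, Schnitger, and Sontag can be dropped. Theorem 1.2 keeps the margin and drops the weight bound. Theorem 1.3 keeps the weights short, although of quasi-polynomial magnitude, and drops the margin.

**Theorem 1.4.** *For every $f\in\mathsf{CC}$ and $q\ge1$, there is a single softmax transformer, with fixed depth, width, and weights, that computes $f^{[q]}$ in exact arithmetic. Its position embeddings depend on $N$ and are integer vectors of $\mathrm{polylog}(N)$ bits.*

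The transformer model is defined in Section 4.

#### Weighted Optimization Problems

Comparator circuits are not the only possible source of hardness. For a nonzero polynomial $p$ in $r$ variables and $c\in\mathbb Z_{\ge0}^r$, let $\mathrm{opt}_p(c)$ be the maximum of $c\cdot\alpha$ over the monomials $X^\alpha$ of $p$. The problem $\mathrm{Compare}_p$ receives $c$ and $c'$ in binary and asks whether $\mathrm{opt}_p(c)>\mathrm{opt}_p(c')$.

**Theorem 1.5.** *Let $p$ range over a family of nonzero polynomials that have branching programs of polynomial size, with labels that are variables or $\pm1$. For $\sigma$ as in Theorem 1.1(1) and every $\varepsilon>0$, $\mathrm{Compare}_p$ has $\sigma$-networks of constant depth and size $2^{O(n^\varepsilon)}$. For $\sigma$ as in Theorem 1.1(2), it belongs to $\mathsf{NN}^1(\sigma)$. Theorems 1.3 and 1.4 also hold for $f=\mathrm{Compare}_p$.*

When $p$ is the determinant, $\mathrm{opt}_p$ is the value of the assignment problem. When $p$ is a coefficient of $Z$ in $\det(X_{ij}+ZX'_{ij})$, it is the value of *weighted exact matching*, in which the number of red edges is prescribed. Our separations follow as soon as any one of these comparison problems requires polynomial depth.

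### 1.3 Discussion

**The Assumption:** Theorems 1.1 and 1.3–1.5 are unconditional, but the separations are not. At logarithmic depth we need the non-uniform form of the usual conjecture $\mathsf{CC}\not\subseteq\mathsf{NC}$. At constant depth we need its quantitative strengthening, Conjecture 2.1. The functions in Theorem 1.2 have polynomial-size circuits, so an unconditional lower bound for them would separate $\mathsf{P/poly}$ from $\mathsf{TC}^0$.

**Where the Sequential Work Goes:** We assign a number $t_g$ to each gate $g$, with $t_g=t_{g+1}^2$. Computing these numbers takes a long straight-line program, but that program does not depend on the input. Its results can therefore be stored in the weights. The remaining work is to find the sign of one determinant, which can be done in parallel.

**Number of Layers:** Suppose that some comparator circuits on $w$ wires cannot be simulated in depth $O(\sqrt w\log w)$. Theorem 1.1 with $\Delta=2$, together with padding, then shows that two hidden layers suffice to leave $\mathsf{NC}^1$.

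**Deep ReLU Networks:** For $y\in\{0,1\}$ and $|z|\le C$ we have
$$yz=\mathrm{ReLU}(z-C(1-y))-\mathrm{ReLU}(-z-C(1-y)).$$
A deep ReLU network with real weights can thus evaluate the programs of Section 5 one vertex at a time. Simulating all polynomial-size ReLU networks by polynomial-size circuits would give such circuits for weighted exact matching with binary weights. We know of none.

**Limitations:** The construction relies on exact cancellations between very long numbers, so it makes no claim about floating-point networks. The transformer in Theorem 1.4 has unbounded embeddings and no normalization, and the case of bounded embeddings remains open. We also do not know whether $\mathsf{CC}$ can be replaced by $\mathsf P$.

### 1.4 Previous Work

The earlier Boolean separations between sigmoid and threshold networks that we know of are unconditional but much smaller. Maass, Schnitger, and Sontag (1991) separate constant from non-constant size at depth two. DasGupta and Schnitger (1996) separate two smooth gates from $\Omega(\log n)$ threshold gates. Neither result bears on containment in $\mathsf{TC}^0$. A direct counting argument does not decide the question either, because sigmoid networks have polynomial VC dimension (Karpinski and Macintyre 1997). For constant-depth ReLU networks on continuous inputs, Vardi and Shamir (2020) show that large weights can be removed under mild distributional assumptions.

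For transformers, $\mathsf{TC}^0$ bounds are known at logarithmic precision (Merrill and Sabharwal 2023), and at polynomial precision or exponentially small additive error (Chiang 2025). These bounds do not determine the sign of an output smaller than $2^{-\mathrm{poly}(N)}$, which is the regime of Theorem 1.4.

Doron-Arad (2025) and Doron-Arad and Mossel (2026) use straight-line programs, as studied by Allender et al. (2009), to prove hardness of training. Their networks have polynomial depth, and they do not study expressive power at small depth.

Several of our tools are standard:

- Expanding minors of a product of elementary matrices into disjoint paths goes back to Lindström (1973) and is basic in total positivity (Fomin and Zelevinsky 2000).
- Placing weights in the exponents of a determinant is familiar from matching algorithms (Mulmuley, Vazirani, and Vazirani 1987). Forcing greedy choices by exponentially spaced weights is folklore.
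- Lin, Tegmark, and Rolnick (2017) multiply $d$ numbers with $2^d$ smooth neurons.
- Etessami and Yannakakis (2010) simulate arithmetic at a doubly exponentially small scale.
- Trading depth for subexponential size is the block method of Nepomnjaščiĭ (1970).

Our contribution is to combine these tools into a shallow simulation of a sequential model, and to derive the separations above.

**Organization:** Section 2 fixes notation and states the conjecture. Section 3 proves Theorem 1.1. Section 4 treats short weights and transformers, and Section 5 treats weighted optimization. Theorem 1.2 is proved in Section 6.

## 2 Preliminaries

**Notations.** We write $[w]=\{1,\dots,w\}$. For a matrix $M$, let $M[R,S]$ be the submatrix with rows $R$ and columns $S$. The empty determinant is $1$. The norm $\|M\|$ is the largest sum of absolute values in a row, and it is submultiplicative. A *literal* is $x_i$ or $1-x_i$.

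**Complexity.** All circuit classes are non-uniform. The class $\mathsf{TC}^0$ is defined by majority circuits of polynomial size and constant depth. It contains iterated addition, multiplication, and every linear threshold function with real weights. The class $\mathsf{NC}^k$ is defined by circuits of fan-in two, polynomial size, and depth $O(\log^kn)$. We set $\mathsf{NC}=\bigcup_k\mathsf{NC}^k$, and recall that $\mathsf{TC}^0\subseteq\mathsf{NC}^1$.

**Conjecture 2.1.** *There are $f\in\mathsf{CC}$ and $c>0$ such that $f$ has no circuits of fan-in two and depth $O(n^c)$.*

This is a non-uniform, quantitative strengthening of the conjecture $\mathsf{CC}\not\subseteq\mathsf{NC}$, for which Cook, Filmus, and Lê (2014) give oracle evidence. The fastest parallel algorithms we know for the complete problems take time about the square root of the input size (e.g., Feder, Megiddo, and Plotkin 2000).

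**Lemma 2.2.** *Suppose that $f$ has no circuits of fan-in two and depth $O(n^c)$. If $q\ge k/c$, then $f^{[q]}\notin\mathsf{NC}^k$.*

*Proof.* The sequence $(\log_2N)^q$ tends to infinity and its increments tend to zero. So every large $n$ equals $\lfloor(\log_2N)^q\rfloor$ for some $N$. Take a circuit of depth $O(\log^kN)$ for $f^{[q]}_N$ and fix its last $N-n$ inputs. The result computes $f_n$ in depth $O(n^{k/q})=O(n^c)$, a contradiction. ∎

**Branching Programs.** An *algebraic branching program*, or *program* for short, is a directed acyclic graph without parallel edges. It has a source, a sink, and a label on every edge. Its value is the sum, over all paths from the source to the sink, of the product of the labels. Its *size* is the number of vertices, and its *length* is the largest number of edges on a path.

Programs are multiplied by connecting them in series and added by connecting them in parallel, subdividing edges when needed. An edge can also be replaced by a program that computes its label. We use the following classical result.

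**Theorem 2.3** (Berkowitz 1984; Mahajan and Vinay 1997). *The determinant of a $w\times w$ matrix has a program of size $\mathrm{poly}(w)$ and length $O(w)$ whose labels are $\pm1$ or entries of the matrix.*

## 3 Proof of Theorem 1.1

We first express a comparator circuit through the signs of the principal minors of one matrix. We then evaluate these minors with few layers.

**Lemma 3.1.** *For every comparator circuit on $w$ wires there is a real symmetric $w\times w$ matrix $G$ with the following property. Let $S\subseteq[w]$ be the set of wires that initially carry $1$. If the result is $1$, then $\det G[S,S]\le-1/3$. If the result is $0$, then $\det G[S,S]\ge1/3$.*

*Proof.* Let the gates be $(i_1,j_1),\dots,(i_m,j_m)$, and let $o$ be the output wire. Think of a $1$ as a token. Gate $g$ moves a token from $i_g$ to $j_g$ if $i_g$ is occupied and $j_g$ is free. Otherwise it does nothing.

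Let $B=e^2>4$ and $t_g=B^{2^{m-g}}$. Let $\mathbf e_1,\dots,\mathbf e_w$ be the standard basis. Let $M_g$ be the matrix that sends $\mathbf e_{i_g}$ to $\mathbf e_{i_g}+t_g\mathbf e_{j_g}$ and fixes the other basis vectors. Let $J$ be the diagonal matrix with $J_{oo}=-1$ and all other diagonal entries equal to $1$. Define
$$M=M_m\cdots M_1,\qquad G=M^{\mathsf T}JM .$$

For $R\subseteq[w]$, let $\mathbf e_R$ be the exterior product of the vectors $\mathbf e_i$, $i\in R$, in increasing order. The matrix $M_g$ acts on these products by
$$\mathbf e_R\ \mapsto\ \begin{cases}\mathbf e_R\pm t_g\,\mathbf e_{(R\setminus\{i_g\})\cup\{j_g\}}&\text{if }i_g\in R\text{ and }j_g\notin R,\\ \mathbf e_R&\text{otherwise.}\end{cases}\tag{1}$$
Indeed, if both wires lie in $R$, the extra term contains $\mathbf e_{j_g}$ twice and vanishes.

Call $D\subseteq[m]$ *legal* if, starting from $S$, it is possible to move a token at every gate in $D$ while skipping all other gates. Let $R(D)$ be the final set of occupied wires, and let $\nu(D)=\sum_{g\in D}2^{m-g}$. For $|R|=|S|$, the minor $\mu_R=\det M[R,S]$ is the coefficient of $\mathbf e_R$ in the image of $\mathbf e_S$. Applying (1) for $g=1,\dots,m$ gives
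$$\mu_R=\sum_{D\text{ legal},\ R(D)=R}\pm B^{\nu(D)} .\tag{2}$$

Let $D^*$ be the set of gates at which the circuit itself moves a token. Put $R^*=R(D^*)$ and $\nu^*=\nu(D^*)$. Consider any other legal set $D$, and the first gate $g$ on which it differs from $D^*$. The two configurations agree before $g$, and the circuit moves whenever a move is possible. Hence $g\in D^*\setminus D$, and so $\nu(D)<\nu^*$.

The integers $\nu(D)$ are distinct. Therefore, over all $R$, the terms of (2) with $D\ne D^*$ have total absolute value at most $B^{\nu^*}/(B-1)\le B^{\nu^*}/3$. It follows that
$$\mu_{R^*}^2-\sum_{R\ne R^*}\mu_R^2\ \ge\ \Big(\frac49-\frac19\Big)B^{2\nu^*}\ \ge\ \frac13 .$$
By the Cauchy–Binet formula,
$$\det G[S,S]=\sum_{R\not\ni o}\mu_R^2-\sum_{R\ni o}\mu_R^2 .$$
The circuit returns $1$ exactly when $o\in R^*$, which proves the lemma. ∎

The next definition records the form of the labels, which matters in Section 4.

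**Definition 3.2.** A family $f=(f_n)$ belongs to $\mathcal E$ if it has programs $P_n$ of size $\mathrm{poly}(n)$ with the following properties.

- Each label is $\pm e^a y$, where $y$ is a literal or $1$, and $a\ge0$ is an integer of $\mathrm{poly}(n)$ bits.
- $P_n(x)\ge1/3$ when $f_n(x)=1$, and $P_n(x)\le-1/3$ when $f_n(x)=0$.

**Lemma 3.3.** *For every comparator circuit on $w$ wires there is a program of size $\mathrm{poly}(w)$ and length $O(w)$, with labels affine in $x$, that is positive on accepted inputs and negative on rejected inputs. Moreover, $\mathsf{CC}\subseteq\mathcal E$.*

*Proof.* Let $y_i$ be the initial value of wire $i$, and define
$$K_{ij}(x)=(1-y_i)\delta_{ij}+y_iG_{ij}.$$
These entries are affine in $x$. The rows outside $S$ are unit rows, so $\det K(x)=\det G[S,S]$. By Lemma 3.1 and Theorem 2.3, a program for $-\det K(x)$ proves the first claim.

For the second claim, note that $G_{ij}$ is an entry of a product of $2m+1$ matrices with entries in $\{0,\pm1,t_1,\dots,t_m\}$. It therefore has a program of size $O(mw)$ with these labels. Substitute these programs into the program above. Since $t_g=e^a$ for an integer $a$ of at most $m+1$ bits, the result satisfies Definition 3.2. ∎

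We now turn a program into a network.

**Lemma 3.4.** *Let $d\ge2$ and $\Delta\ge1$. Let $P$ be a program of size $W$ and length at most $d^\Delta$, with labels affine in $x$, that does not vanish on $\{0,1\}^n$. Suppose that $\sigma$ is $C^d$ near a point $b$ and that $\kappa=\sigma^{(d)}(b)\ne0$. Then some $\sigma$-network of depth $\Delta$ and size at most $\Delta\,2^dW^{d+1}$ has the same sign as $P$ on $\{0,1\}^n$.*

*Proof.* Add a loop with label $1$ at the sink, and let $A=A(x)$ be the matrix of labels. Then $P(x)$ is the source–sink entry of $A^{d^\Delta}$. Each layer of the network will raise a matrix to the power $d$.

Define
$$\Phi(z_1,\dots,z_d)=\sum_{I\subseteq[d]}(-1)^{d-|I|}\,\sigma\Big(b+\sum_{i\in I}z_i\Big).$$
For small arguments, $d$ applications of the fundamental theorem of calculus give
$$\Phi(z)=z_1\cdots z_d\int_{[0,1]^d}\sigma^{(d)}\Big(b+\sum_i\theta_iz_i\Big)\,d\theta .$$
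For a $W\times W$ matrix $Z$, define
$$\Psi(Z)_{uv}=\sum_{u_1,\dots,u_{d-1}}\Phi(Z_{uu_1},Z_{u_1u_2},\dots,Z_{u_{d-1}v}).$$
The map $\Psi$ is one layer of $2^dW^{d+1}$ neurons followed by a linear map.

Let $\omega(\rho)=\sup_{|z|\le\rho}|\sigma^{(d)}(b+z)/\kappa-1|$, which tends to $0$ with $\rho$. For small $\eta\neq0$, each summand of $\Psi(\eta Z)$ equals $\kappa\eta^d$ times the corresponding product of entries of $Z$, up to relative error $\omega(d|\eta|\,\|Z\|)$. Hence
$$\Big\|\frac{\Psi(\eta Z)}{\kappa\eta^d}-Z^d\Big\|\le\omega\big(d|\eta|\,\|Z\|\big)\,\|Z\|^d .\tag{3}$$

Start with $\eta_0=\eta>0$ and $Z_0=\eta A$, and set
$$Z_{r+1}=\Psi(Z_r),\qquad \eta_{r+1}=\kappa\eta_r^d .\tag{4}$$
By (3) and induction on $r$, as $\eta\to0$ we have $\eta_r\to0$ and $Z_r/\eta_r\to A^{d^r}$. There are finitely many inputs. So for one sufficiently small $\eta$, the source–sink entry of $Z_\Delta/\eta_\Delta$ has the sign of $P(x)$ on all of them.

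The entries of $Z_0$ are affine in $x$, and each linear map can be absorbed into the next layer. This gives the required network. ∎

**Proof of Theorem 1.1:** Take the program of Lemma 3.3. It has size $W=\mathrm{poly}(w)$ and length at most $\ell=O(w)$, where we may assume $\ell\ge2$.

For the first part, let $d=\lceil\ell^{1/\Delta}\rceil$. Since $\sigma$ is not a polynomial on the given interval, $\sigma^{(d)}$ is nonzero at some point of it. Lemma 3.4 gives depth $\Delta$ and size $2^{O(w^{1/\Delta}\log w)}$.

For the second part, apply the lemma with $d=2$ and $\Delta=\lceil\log_2\ell\rceil$. ∎

## 4 Networks with Short Weights

We prove Theorems 1.3 and 1.4 for every $f\in\mathcal E$, which suffices by Lemma 3.3. In this section $\sigma$ is the sigmoid. Its tail $\sigma(-a)\approx e^{-a}$ turns a short integer into a doubly exponentially small number. We use this to produce both the labels and the scale $\eta$ of Lemma 3.4.

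**Proof of Theorem 1.3:** Let $n=\lfloor(\log_2N)^q\rfloor$, and let $P=P_n$ have size $W=\mathrm{poly}(n)$. Choose a constant $\Delta$ such that $W^{1/\Delta}=O(n^{1/(2q)})$. Let $d\ge3$ be the least odd integer with $d^\Delta\ge W$, and put $\ell=d^\Delta=\mathrm{poly}(n)$. We use the notation of Lemma 3.4 with $b=0$.

*Derivatives.* We have $\sigma(z)=(1+\tanh(z/2))/2$, and the odd derivatives of $\tanh$ at $0$ are nonzero integers. Hence $|\kappa|\ge2^{-d-1}$. On the strip $|\mathrm{Im}\,z|\le1$ we have $\mathrm{Re}\,e^{-z}>0$, and so $|\sigma(z)|\le1$. Cauchy's estimate gives $|\sigma^{(j)}|\le j!$ on the real line. Consequently,
$$|\kappa|\le d!,\qquad \omega(\rho)\le C\rho,\qquad\text{where } C=2^{d+1}(d+1)! .$$

*The scale.* Let $H\ge 1$ be the largest number $e^a$ that occurs in a label. Define
$$R=(WH+1)^\ell,\qquad Q=2CdR^{d+1},\qquad a_0=\lceil\ln(4Q^{\Delta+1})\rceil,\qquad \eta=e^{-a_0}.$$
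Since $\ln H\le2^{\mathrm{poly}(n)}$, the integer $a_0$ has $\mathrm{poly}(n)$ bits. Also, $\|A^j\|+1\le R$ for $1\le j\le\ell$.

*The first layer.* Represent a label $\pm e^ay$ by the signed neuron
$$\pm\,\sigma\big(a-a_0-a_0(1-y)\big).$$
For both values of $y$, this differs from $\pm\eta e^ay$ by at most $\eta^2H^2$. Let $Z_0$ be the matrix of these values, with zeros at missing edges, and continue by (4).

*The error.* Put $\delta_r=\|Z_r/\eta_r-A^{d^r}\|$. Then $\delta_0\le WH^2\eta\le Q\eta$. Since $|\kappa|\eta\le1$, we have $|\eta_r|\le\eta$ for all $r$. If $r<\Delta$ and $\delta_r\le1$, then $\|Z_r/\eta_r\|\le R$, and (3) gives
$$\delta_{r+1}\le dR^{d-1}\delta_r+Cd\eta R^{d+1}\le\frac Q2(\delta_r+\eta).$$
By induction, $\delta_r\le Q^{r+1}\eta\le1/4$ for all $r\le\Delta$.

Let the output be the source–sink entry of $Z_\Delta$, multiplied by the sign of $\eta_\Delta$, which does not depend on $x$. Since $|P(x)|\ge1/3$, the output has the sign of $P(x)$. Moreover, (4) gives $|\eta_\Delta|\ge(2^{-d-1}\eta)^\ell$, so
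$$|\mathcal N(x)|\ge|\eta_\Delta|/12\ge\exp\big(-2^{\mathrm{poly}(n)}\big).\tag{5}$$

*Weights and size.* Make $d$ copies of each layer, and read the $j$-th argument of every $\Phi$ from the $j$-th copy of the preceding layer. A neuron then occurs at most once in any affine function, with coefficient $\pm1$. The size is at most
$$dW^2+\Delta\,d\,2^dW^{d+1}=2^{O(n^{1/(2q)}\log n)}=N^{o(1)}.$$
Finally, $\mathrm{poly}(n)=\mathrm{polylog}(N)$. ∎

We next define the transformer model. There are positions $0,\dots,N$, where position $0$ holds a start token with $x_0=0$. The initial state $h_j$ consists of $x_j$, a position embedding, and coordinates equal to zero. A head with matrices $M_Q,M_K,M_V$ returns, at position $i$,
$$\frac{\sum_j\exp\langle M_Qh_i,M_Kh_j\rangle\,M_Vh_j}{\sum_j\exp\langle M_Qh_i,M_Kh_j\rangle}.$$
A layer adds the results of its heads to $h_i$. There is no masking or normalization, and we need no feedforward blocks. The answer is the sign of a designated coordinate of $h_0$ after the last layer.

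The proof places the neurons and the connections of the preceding network at separate positions. Attention transports the values, and a softmax over two positions applies the sigmoid.

**Proof of Theorem 1.4:** Take the network just constructed, and let $F=N^{o(1)}$ be its size. It is layered, and each neuron of the first layer reads at most one input bit.

Call the later neurons and the output *nodes*. The affine function of a node $u$ is a sum of $F$ terms minus a sum of $F$ terms, where each term is zero or a neuron of the preceding layer. Call these terms the *positive and negative slots* of $u$. For large $N$, we can give all neurons and all $O(F^2)$ slots distinct positions in $[N]$. The output node receives position $0$.

*Selecting positions.* Give each position $j$ an integer tag $c_j$, and each position $i$ two integers $a_i,b_i$. For a large integer $\Gamma$, consider the attention score
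$$-\Gamma\,(c_j-a_i)^2(c_j-b_i)^2 .$$
It is the inner product of $(1,c_j,\dots,c_j^4)$ with an integer vector that depends on $i$. We store both vectors in the embeddings, separately for each head. We say that $i$ *selects* the positions whose tags lie in $\{a_i,b_i\}$. They receive score $0$, and all other positions receive at most $-\Gamma$. The *ideal* version of a head restricts the softmax to the selected positions.

*The layers.* We use three kinds of layers. Each writes to a fresh coordinate.

- *Activation.* Suppose that a coordinate $z$ satisfies $z_0=0$. The position $i$ of a neuron in the current layer selects $0$ and one position $s_i\ne0$. We add $\alpha_i\mathbf 1[j\ne0]+\beta_iz_j$ to the score and use the value $\mathbf 1[j\ne0]$. The ideal result is $\sigma(\alpha_i+\beta_iz_{s_i})$. Every other position selects only $0$ and receives $0$.
- *Fetching.* Each nonzero slot of the next layer selects the position of its neuron and copies that neuron's value. Every other position selects only $0$ and receives $0$.
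- *Averaging.* For each node $u$ of the next layer, give its positive slots a common tag and its negative slots another. These tags are nonzero and distinct across nodes. All other positions have tag $0$. With two heads, $u$ subtracts the average of its negative slots from the average of its positive slots. It obtains its affine function divided by $F$. Every other position selects tag $0$ and receives $0$.

For the first layer of the network, apply activation with $z=x$, where $s_i$ is the index of the bit that the neuron reads. For a constant neuron take $s_i=1$ and $\beta_i=0$. For each later layer, apply fetching, averaging, and then activation with $s_i=i$, $\alpha_i=0$, and $\beta_i=F$. One last fetching and averaging step leaves $\mathcal N(x)/F$ at position $0$ of the ideal transformer.

The numbers of layers and coordinates are constant. The matrices only copy or negate coordinates, so they do not depend on $N$.

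*The error.* In both the actual and the ideal transformer, activations and fetched values lie in $[0,1]$, and the averaged coordinates lie in $[-1,1]$. Let $L\ge1$ bound all $|\alpha_i|+|\beta_i|$. We may take $L\le2^{\mathrm{poly}(n)}$.

The total attention on unselected positions is at most $Ne^{2L-\Gamma}$. Thus, if the two transformers differ by at most $\delta$ before a layer, they differ by at most $2L\delta+2Ne^{2L-\Gamma}$ after it. The final error is at most $(2L)^{O(1)}Ne^{2L-\Gamma}$. By (5), some integer $\Gamma\le2^{\mathrm{poly}(n)}$ makes this smaller than $|\mathcal N(x)|/F$ on all inputs. All embedding entries then have $\mathrm{polylog}(N)$ bits. ∎

## 5 Weighted Optimization Problems

Here the input determines the scales. We substitute large numbers for the variables so that a heaviest monomial dominates the value of $p$.

**Lemma 5.1.** *For $p$ as in Theorem 1.5, $\mathrm{Compare}_p\in\mathcal E$.*

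*Proof.* Let $p$ have $r$ variables and a program of size $s\ge2$. Every exponent in $p$ is less than $s$. The coefficients are integers whose absolute values sum to at most $2^s$, which bounds the number of paths.

Put $U=s^r$ and $B=e^{s+2}\ge4\cdot2^s$. For a weight vector $c$, let $v(c)$ be the value of $p$ at
$$X_i=B^{\,2Uc_i+s^{i-1}}.$$
A monomial $X^\alpha$ becomes $B$ raised to the power $2U(c\cdot\alpha)+\sum_i\alpha_is^{i-1}$. The second summand is less than $U$ and determines $\alpha$, so these exponents are distinct. The largest one, $E(c)$, satisfies
$$2U\,\mathrm{opt}_p(c)\le E(c)\le2U\,\mathrm{opt}_p(c)+U-1 .$$
The bound on the coefficients gives
$$\tfrac34B^{E(c)}\le|v(c)|\le\tfrac14B^{E(c)+1}.$$
There are two cases.

- If $\mathrm{opt}_p(c)>\mathrm{opt}_p(c')$, then $E(c)\ge E(c')+U+1$, and so $|v(c)|\ge3B^U|v(c')|$.
- Otherwise $E(c)\le E(c')+U-1$, and so $B^U|v(c')|\ge3|v(c)|$.

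Thus $v(c)^2-B^{2U}v(c')^2$ has the required sign, and its absolute value is at least $\frac89\cdot\frac9{16}=\frac12$.

It remains to write this expression as a program. If $c_i=\sum_j2^jc_{ij}$ in binary, then
$$X_i=B^{s^{i-1}}\prod_j\big((1-c_{ij})+c_{ij}B^{2U\cdot2^j}\big).$$
This is a program of polynomial size with labels as in Definition 3.2. Substituting it into the program for $p$, and taking the products and the difference above, completes the proof. ∎

**Proof of Theorem 1.5:** The program of Lemma 5.1 has affine labels and size $W=\mathrm{poly}(n)$. Choose a constant $\Delta$ such that $W^{1/\Delta}\log W=O(n^\varepsilon)$. Lemma 3.4 with $d=\lceil W^{1/\Delta}\rceil$ gives the first claim. The same lemma with $d=2$ and $\Delta=\lceil\log_2W\rceil$ gives the second. The last claim holds because Section 4 applies to all of $\mathcal E$. ∎

## 6 Proof of Theorem 1.2

We begin with the known direction. We include the linearization argument to make clear that real breakpoints and coefficients cause no difficulty.

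**Lemma 6.1** (Maass 1997). *If $\sigma$ is piecewise polynomial with finitely many pieces, then $\mathsf{NN}^0(\sigma)\subseteq\mathsf{TC}^0$.*

*Proof.* Treat each breakpoint as a piece of its own. Let $\theta$ list the weights, the biases, the breakpoints, and the coefficients of the pieces. On a given input, each affine function in the network has value $\pi(\theta)$, where $\pi$ is an integer polynomial that depends on the input. The depth is constant, so $\pi$ has constant degree and polynomially bounded coefficients. There are only polynomially many possible monomials.

We compute the coefficient vectors one layer at a time. Given the vectors of earlier neurons and the pieces they use, the next vectors are obtained by a constant number of rounds of iterated addition and multiplication.

The piece used by a neuron is found by comparing $\pi(\theta)$ with the breakpoints. The values of the monomials at $\theta$ are fixed real numbers. Each comparison is therefore a linear threshold function of the bits of the coefficients of $\pi$. The same holds for the sign of the output. All these operations lie in $\mathsf{TC}^0$. ∎

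**Proof of Theorem 1.2:** Lemma 6.1 covers piecewise polynomial activations. Suppose that $\sigma$ is piecewise smooth but not piecewise polynomial. Then it is $C^\infty$ and not a polynomial on some open interval.

Fix $k$, take $f$ and $c$ from Conjecture 2.1, and choose an integer $q\ge k/c$. By Lemma 2.2, $f^{[q]}\notin\mathsf{NC}^k$.

The comparator circuits for $f_n$ have $\mathrm{poly}(n)$ wires. For a sufficiently large constant $\Delta$, Theorem 1.1 gives networks for $f_n$ of depth $\Delta$ and size $2^{O(n^{1/q})}$. For $n=\lfloor(\log_2N)^q\rfloor$, this size is polynomial in $N$. Hence $f^{[q]}\in\mathsf{NN}^0(\sigma)\setminus\mathsf{NC}^k$. The case $k=1$ gives $\mathsf{NN}^0(\sigma)\not\subseteq\mathsf{TC}^0$. ∎

## References

Allender, E.; Bürgisser, P.; Kjeldgaard-Pedersen, J.; and Miltersen, P. B. 2009. On the complexity of numerical analysis. *SIAM J. Comput.* 38(5).

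Berkowitz, S. J. 1984. On computing the determinant in small parallel time using a small number of processors. *Inf. Process. Lett.* 18(3).

Chiang, D. 2025. Transformers in uniform TC⁰. *Transactions on Machine Learning Research*. arXiv:2409.13629.

Cook, S. A.; Filmus, Y.; and Lê, D. T. M. 2014. The complexity of the comparator circuit value problem. *ACM Trans. Comput. Theory* 6(4).

DasGupta, B.; and Schnitger, G. 1996. Analog versus discrete neural networks. *Neural Computation* 8(4).

Doron-Arad, I. 2025. On the hardness of training deep neural networks discretely. In *AAAI*.

Doron-Arad, I.; and Mossel, E. 2026. Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017.

Etessami, K.; and Yannakakis, M. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39(6).

Feder, T.; Megiddo, N.; and Plotkin, S. A. 2000. A sublinear parallel algorithm for stable matching. *Theor. Comput. Sci.* 233.

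Fomin, S.; and Zelevinsky, A. 2000. Total positivity: tests and parametrizations. *Math. Intelligencer* 22(1).

Karpinski, M.; and Macintyre, A. 1997. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.* 54(1).

Lin, H. W.; Tegmark, M.; and Rolnick, D. 2017. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168.

Lindström, B. 1973. On the vector representations of induced matroids. *Bull. London Math. Soc.* 5.

Maass, W. 1997. Bounds for the computational power and learning complexity of analog neural nets. *SIAM J. Comput.* 26(3).

Maass, W.; Schnitger, G.; and Sontag, E. D. 1991. On the computational power of sigmoid versus Boolean threshold circuits. In *FOCS*.

Mahajan, M.; and Vinay, V. 1997. Determinant: combinatorics, algorithms, and complexity. *Chicago J. Theor. Comput. Sci.*

Mayr, E. W.; and Subramanian, A. 1992. The complexity of circuit value and network stability. *J. Comput. Syst. Sci.* 44(2).

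Merrill, W.; and Sabharwal, A. 2023. The parallelism tradeoff: limitations of log-precision transformers. *Trans. Assoc. Comput. Linguistics* 11.

Mulmuley, K.; Vazirani, U. V.; and Vazirani, V. V. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7(1).

Nepomnjaščiĭ, V. A. 1970. Rudimentary predicates and Turing calculations. *Soviet Math. Dokl.* 11.

Vardi, G.; and Shamir, O. 2020. Neural networks with small weights and depth-separation barriers. In *NeurIPS*. arXiv:2006.00625.
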